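# Dependency Networks Are Linear-Space Samplers with Quadratic Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency network defines its distribution only implicitly, as the stationary distribution of pseudo-Gibbs sampling. We determine which distributions arise in this way from networks with $n$ binary nodes, boundedly many inputs per node, and table entries bounded away from zero. Up to a constant factor in $n$, a fixed isometric embedding and an exponentially small error, they are exactly the distributions that can be sampled in space $O(n)$ with $O(n^2)$ bits of advice. This has two consequences. First, although these networks have only $O(n)$ parameters, learning or testing one to accuracy $\varepsilon$ takes $\Theta(n^2/\varepsilon^2)$ samples. The lower bound holds for every procedure, even when the graph is known. Second, some of these networks cannot be approximated by any Bayesian or Markov network of size $o(n^2/\log n)$, even with hidden variables. For accuracy $1/n$, no polynomial size suffices unless the polynomial hierarchy collapses.

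## 1 Introduction

This paper identifies the set of distributions that sparse dependency networks can represent, and derives from it the amount of data needed to learn and to evaluate them.

The distribution of a Bayesian or Markov network is a normalized product of local tables. A dependency network (Heckerman et al., 2000) also consists of local conditional probability tables (CPTs), but they need not be the conditionals of any joint distribution. Its distribution $\pi$ is the stationary distribution of the Markov chain that repeatedly resamples one node from its CPT. Heckerman et al. showed that positive *consistent* networks are equivalent to Markov networks. For general networks, Takabatake and Akaho (2021, 2026) interpreted each update as an m-projection and bounded the full-conditional divergence from a target to $\pi$.

Takabatake and Akaho (2021) regard the lack of a closed form for $\pi$ as the main obstacle in the subject, and they close with two problems. One is to evaluate a network by a hold-out test, in which both distributions are seen only through sparse samples. The other is to introduce hidden variables, which they expect to make the model much stronger. All three issues depend on what $\pi$ can be. We obtain the following answers.

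- **Representation.** Sparse positive networks with $O(n)$ nodes are equivalent to samplers with $O(n)$ bits of memory and $O(n^2)$ bits of advice (Theorems 1 and 2).
- **Learning and testing.** Both tasks have minimax sample complexity $\Theta(n^2/\varepsilon^2)$ (Theorem 3).
- **Closed forms.** A product of tables approximating $\pi$ can need nearly quadratic size unconditionally, and superpolynomial size under a standard assumption (Theorem 4).

For comparison, an Ising model on a known bounded-degree graph can be learned from $O(n/\varepsilon^2)$ samples (Devroye et al., 2020). Dettmer and Berg (2018) observed numerically that parameter inference from non-reversible steady states needs more data than in equilibrium. We know of no earlier characterization or minimax rate for these stationary distributions.

Several ideas in the proof come from elsewhere. Real parameters serve as advice in Siegelmann and Sontag (1994), and coin biases do so in Aaronson and Drucker (2011). Koiran and Sontag (1997) found neural networks of quadratic VC dimension. Braverman et al. (2015) related invariant measures of noisy systems to space-bounded computation. Gács (2001) built reliable asynchronous cellular automata. Computation on encoded data was developed by Spielman (1996), Romashchenko (2006) and Anshu et al. (2026), among others.

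Constant space overhead against a constant fraction of adversarial faults was recently obtained for quantum circuits (arXiv:2612.29299). That result assumes noiseless classical side computation, which is unavailable here, so we prove the version we need as a tool (Lemma 2). Our contribution concerns the *stationary* distribution. The network cannot be initialized, it must read its own tables to exponential precision, and its noise must reveal nothing about those tables.

Section 2 gives definitions, Section 3 states the representation theorems, and Section 4 describes the construction. Section 5 treats learning and testing. Section 6 compares dependency networks with Bayesian and Markov networks, and Section 7 concludes. All proofs are in the Appendix.

## 2 Dependency Networks

We write $TV$ for total variation distance and $\mathrm{dist}$ for Hamming distance. A map between binary words is *local* if each output reads boundedly many inputs and each input is read by boundedly many outputs. Constants never depend on $n$.

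### 2.1 Structure and Pseudo-Gibbs Sampling

Node $i$ has a binary variable $X_i$, inputs $Y_i\subseteq X_{-i}$ and a CPT $\theta_i(X_i|Y_i)$. *Firing* node $i$ redraws $X_i$ from its CPT. Random-pseudo-Gibbs sampling fires a uniformly chosen node at each step. Letting each node fire at the times of an independent rate-one Poisson process gives the same stationary distribution, and we mostly use this version.

Let $\mathcal D_n=\mathcal D_n(d,\eta)$ be the set of stationary distributions of networks with $n$ nodes, at most $d$ inputs per node, and all CPT entries in $[\eta,1-\eta]$.

### 2.2 Linear-Space Samplers

A *linear-space sampler* is a Turing machine with a fair coin, together with an integer constant $\lambda\ge1$. It receives $n$ and a read-only *advice* string $\alpha\in\{0,1\}^{\lambda n^2}$. On every run it uses at most $\lambda n$ work cells and $2^{\lambda n}$ steps, and outputs $n$ bits. We denote its output distribution by $q_\alpha$.

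## 3 Information Geometry of the Stationary Distributions

The first theorem is the easy half of the characterization.

**Theorem 1.** *For every $d$ and $\eta>0$ there is a linear-space sampler such that each $\pi\in\mathcal D_n$ satisfies $TV(\pi,q_\alpha)\le2^{-n}$ for some $\alpha$.*

A converse needs some encoding, because under any $\pi\in\mathcal D_n$ each node takes each value with probability at least $\eta$. Information geometry has a suitable notion. Given distributions $\mu_y$ with disjoint supports, the map
$$q\mapsto q\mu:=\sum_y q(y)\mu_y$$
is a *congruent embedding* (Chentsov, 1982). It preserves total variation, KL-divergence and the Fisher metric, and a sample from $q\mu$ carries exactly as much information about $q$ as a sample from $q$.

**Theorem 2.** *For every linear-space sampler there are constants $C,d,\eta>0$ with the following property. For all large $n$ there are*

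- *a directed graph with at most $Cn$ nodes and all in- and out-degrees at most $d$,*
- *a map $f$ from its configurations to $\{0,1\}^n$, computable in polynomial time and linear space, and*
- *distributions $\mu_y$ supported on $f^{-1}(y)$, for $y\in\{0,1\}^n$,*

*such that for every advice string $\alpha$, some CPTs on this graph with entries in $[\eta,1-\eta]$ have a stationary distribution $\pi_\alpha$ satisfying*
$$TV(\pi_\alpha,\;q_\alpha\mu)\le2^{-n}.\tag{1}$$

The graph, $f$ and $\mu$ do not depend on $\alpha$. If the nodes are hidden and only $f(X)$ is observed, the network represents $q_\alpha$ itself. By Theorem 1, linearly many hidden nodes with a linear-space readout can achieve nothing more. If all nodes are observed, Eq. (1) says that they reveal essentially nothing about $\alpha$ beyond one sample from $q_\alpha$.

## 4 Construction of the Network

The network has three parts. A *source* stores the advice, a *control* keeps time, and four *data registers* run the sampler. The source and the control each read only their own nodes, so they evolve independently. Put $s=\lambda n$, and let $\ell=2^{k_0}$ be the power of two in $(s,2s]$. The Hadamard codeword of $a\in\mathbb F_2^{k_0}$ is $\mathrm{Had}(a)=(\langle a,j\rangle)_{j\in\mathbb F_2^{k_0}}$. Let $B_a$ be the Hamming ball of radius $\ell/16$ around it.

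### 4.1 Computing on Codewords

A standard sampling argument lets sparse nodes estimate global averages.

**Lemma 1.** *Fix $\delta>0$ and $R\ge1$. Consider $M_1$ senders and $M_2$ receivers, possibly overlapping, with $M_2$ large and $1/R\le M_1/M_2\le R$. Each receiver $i$ has a random pair of senders $(j,j')$ with uniform marginals. Let $m_i(x)$ be the expectation of a given Boolean function of $(x_j,x_{j'})$. Then there are local estimates $\hat m_i(x)\in[0,1]$, in which no receiver reads itself, such that for every $x$, all but $\delta M_2$ receivers satisfy $|\hat m_i(x)-m_i(x)|\le\delta$.*

The next lemma encodes a computation with constant space overhead.

**Lemma 2.** *Let $\mathcal N$ be a deterministic Turing machine that receives $n$, can request words $a\in\mathbb F_2^{k_0}$ from outside, and outputs $n$ bits. There are constants $C_0,\rho>0$ such that, for every large power $L$ of $256$ with $L\ge\max(C_0n,\ell)$, there are a code $\mathcal W\subseteq\{0,1\}^M$ with $L\le M\le C_0L$ and minimum distance above $2\rho M$, and a map $F(w,a)$, satisfying the following.*

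*(a) Iterating $F$ from a word $w_{\rm init}$ stays in $\mathcal W$ and simulates $\mathcal N$, provided $\mathcal N$ uses at most $L/C_0$ cells. Each step takes between $1$ and $L^{C_0}$ iterations. The argument $a$ is used only in one iteration per request.*

*(b) Output $y$ leads to a fixed point $w_y$ depending only on $y$. From any word within $\rho M$ of $w_y$, one can compute $y$ in polynomial time and linear space.*

*(c) For each $\delta>0$ there are local maps $\tilde D,\tilde F$ such that $w\in\mathcal W$ and $\mathrm{dist}(x,w)\le\rho M$ imply*
$$\mathrm{dist}(\tilde D(x),w)\le\delta M,\qquad \mathrm{dist}(\tilde F(x,\xi),F(w,a))\le\delta M.$$
*The second bound assumes $\xi\in B_a$ if $w$ makes a request, and holds for all $\xi$ otherwise. The locality bounds depend only on $\mathcal N$, $\delta$ and $L/\ell$.*

### 4.2 The Source

The source is ordinary Gibbs sampling for a sparse Markov network with $\ell$ modes. Each mode's weight, relative to the zero mode, stores $s$ bits.

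**Lemma 3.** *For large $s$ there is a bounded-degree graph on $\ell$ nodes with the following property. For every list of integers $I=(I_a)$ with $I_0=0$ and $0\le I_a<2^s$, there is a Markov network $\nu_I$ on the graph, with full conditionals bounded below by an absolute constant, such that*
$$\nu_I\Big(\bigcup_aB_a\Big)\ge1-2^{-25s},\qquad \frac{\nu_I(B_a)}{\nu_I(B_0)}=1+2^{-5s}I_a,\qquad \Big|\ln\frac{\nu_I}{\nu_0}\Big|\le2^{-3s}.\tag{2}$$

Polynomially many samples cannot detect $I$. The network itself can read $I$, because it has exponential time in which to count visits to the modes.

### 4.3 The Control

Noise eventually destroys any computation, and the resulting states could dominate the stationary distribution. We therefore restart the computation at random times. Restarts must be much more frequent than failures, but rare enough that the network is almost always displaying a finished output.

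The control has $K$ *trigger* nodes, which are fair coins without inputs, and four blocks of $M$ nodes. Let $m_0,\dots,m_4$ be the fractions of ones in these five sets. Define complex numbers
$$u=8(m_1-\tfrac12)+8\mathrm i(m_2-\tfrac12),\qquad v=8(m_3-\tfrac12)+8\mathrm i(m_4-\tfrac12).$$
A revolution of $u$ will cause a restart, and a revolution of $v$ will cause one iteration of $F$. For a constant $0<\kappa\le1/100$, the intended motion is
$$\dot u=\frac{\kappa}{20}\big(1-|u|+\mathrm i\omega\big)u,\qquad \dot v=\kappa\big[(1-b)(1-|v|+\mathrm i)v+b(1-v)\big],\tag{3}$$
where $\omega=\chi(m_0)+(1-\chi(m_0))\,\omega_0(\arg u)$ and $b=b(u)$. We fix Lipschitz functions with these properties:

- $\chi\in[0,1]$ vanishes for $m_0\le2/3$, and $\chi(1)=1$.
- $\omega_0\in[-1,1]$ is $2\pi$-periodic, equals $1$ on $[1,5]$, and equals $-1$ on $[-\frac12,\frac12]$.
- $b\in[0,1]$. For $|u|\ge\frac12$, it equals $1$ if $\arg u\in[2,4]$ and $0$ if $\arg u\notin[1.5,4.001]$.

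Write Eq. (3) as $\dot m_j=V_j(m)$. The field $V$ is Lipschitz. Each real coordinate of $u$ and $v$ has speed below $1$, and moves strictly toward zero when its absolute value is at least $3$. Hence $m_j+V_j(m)$ stays in a compact subset of $(0,1)$.

A node in block $j$ forms estimates $\hat m$ by Lemma 1 and takes the value $1$ with probability $\hat m_j+V_j(\hat m)$. Put $T=200/\kappa$.

**Lemma 4.** *Let $c>0$ be small enough in terms of $\kappa$, let $K=\lfloor cM/(20T)\rfloor$, and let $\delta$ be small enough in terms of $c,\kappa$. For large $M$, with probability at least $1-e^{-K/100}$, the stationary control has a time $t_*\in[-e^{cM/2},-e^{K/100}]$ such that $|u|\ge0.9$ on $[t_*-1/\kappa,0]$ and:*

*(a) $\arg u\in[2.05,2.95]$ on $[t_*-1/\kappa,t_*]$.*

*(b) $|\mathrm{Im}\,v|<0.1$ on $[t_*,t_*+22/\kappa]$.*

*(c) On $[t_*+22/\kappa,0]$ we have $\arg u\notin[1.9,3.1]$. This interval splits into alternating upper and lower half-turns, starting with an upper one and cut off at time $0$. Each full half-turn lasts between $3/\kappa$ and $4/\kappa$. In an upper one, $\mathrm{Im}\,v>-0.1$ throughout and $\mathrm{Im}\,v>0.6$ on a subinterval of length $1/\kappa$. In a lower one, the same holds for $-\mathrm{Im}\,v$.*

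### 4.4 The Data Registers

There are four registers $A^1,A^2,B^1,B^2$ of $M$ nodes each. Their CPTs are defined by the following rule, in which no node reads itself.

**Algorithm 1: Firing position $i$ of $A^j$ or $B^j$**

1. Form estimates $\hat u,\hat v$ by Lemma 1.
2. *Reset.* If $\arg\hat u\in[2,3]$, select bit $i$ of $w_{\rm init}$.
3. *Compute.* Otherwise, if the node is in $B^j$ and $\mathrm{Im}\,\hat v>\frac12$, select bit $i$ of $\tilde F(A^1,\xi)$, where $\xi$ is the source configuration.
4. *Copy.* Otherwise, if the node is in $A^j$ and $\mathrm{Im}\,\hat v<-\frac12$, select bit $i$ of $\tilde D(B^1)$.
5. *Hold.* Otherwise, select bit $i$ of $\tilde D(A^{3-j})$ or $\tilde D(B^{3-j})$, respectively.
6. Take the selected bit with probability $1-\eta$ and its complement with probability $\eta$.

The network has $\ell+K+8M$ nodes. Only the CPTs of the source depend on the advice.

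## 5 Learning and Hold-Out Testing

Suppose we receive $N$ independent samples from an unknown $p^*\in\mathcal D_n$. We consider two tasks, each to be solved with probability at least $2/3$.

- **Learning.** Output any distribution $\hat p$ with $TV(\hat p,p^*)\le\varepsilon$.
- **Testing.** Given $\pi\in\mathcal D_n$, decide whether $p^*=\pi$ or $TV(p^*,\pi)>\varepsilon$.

**Theorem 3.** *Fix a sufficiently large $d$ and a sufficiently small $\eta>0$. There is $c>0$ such that, for large $n$ and $2^{-cn}\le\varepsilon\le1/10$, both tasks have worst-case sample complexity*
$$\Theta(n^2/\varepsilon^2).$$
*The lower bounds hold on one known graph of bounded degree, with the CPTs of $\pi$ known. The upper bounds hold when the graphs are unknown and $\pi$ is also accessible only through independent samples.*

Thus two sparse empirical distributions can be compared with polynomially many samples when both come from $\mathcal D_n$. However, a hold-out test needs as much data as learning, and that amount is the square of the number of parameters.

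## 6 Comparison with Bayesian and Markov Networks

A *factor model of size $S$* is a normalized product of nonnegative tables with $S$ entries in total, over $X$ and any finite-valued hidden variables. This includes Bayesian and Markov networks, with no restriction on degrees or on the values of the entries. We compare its marginal on $X$ with $\pi$.

**Theorem 4.** *Fix a sufficiently large $d$ and a sufficiently small $\eta>0$.*

*(a) For large $n$ there is $\pi\in\mathcal D_n$ such that every factor model within total variation $1/3$ of $\pi$ has size $\Omega(n^2/\log n)$.*

*(b) If there is a polynomial $P$ such that every $\pi\in\mathcal D_n$, for every $n$, is within $1/n$ of a factor model of size at most $P(n)$, then $\mathsf{PSPACE}\subseteq\mathsf{P}^{\mathsf{NP}}/\mathrm{poly}$. In particular, the polynomial hierarchy collapses.*

A consistent network in $\mathcal D_n$ is a factor model of size $O(n)$. The gap in Theorem 4 is therefore due entirely to inconsistency.

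## 7 Conclusion and Future Work

We characterized the stationary distributions of sparse positive dependency networks, with space and advice determined up to constant factors. The characterization gives the exact order of the sample complexity of learning and hold-out testing. It also shows that a product formula of comparable size cannot exist in general.

These are worst-case results. Our networks mix exponentially slowly, the constants are very large, and the estimator in Theorem 3 is not computationally efficient. We have not determined the smallest degree or the largest noise level for which the results hold. We also leave open whether they hold for pairwise logistic CPTs.

## Appendix

### Proof of Theorem 1

In $n$ steps, every node fires exactly once with probability $n!/n^n\ge e^{-n}$. Hence any configuration is reached from any other with probability at least $(\eta/e)^n$. By Doeblin's bound, $2^{Cn}$ steps bring the chain within $2^{-n-1}$ of $\pi$, for some $C=C(\eta)$.

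Let the advice list the inputs of all nodes and all CPT entries rounded to $C'n$ bits. This takes $O(n^2)$ bits. The sampler simulates $2^{Cn}$ steps in space $O(n)$, using $C'n$ coin flips for each random choice. Each step has error at most $(n+1)2^{-C'n}$, so a large $C'$ suffices. ∎

### Proof of Lemma 1

Give each receiver $t$ independent pairs and let it average the function over them. By Hoeffding's inequality and a union bound, the probability that, for some $x$, at least $\delta M_2/2$ receivers err by more than $\delta/2$ is at most
$$2^{M_1+M_2}\big(2e^{-t\delta^2/2}\big)^{\delta M_2/2}.$$
This is below $1/2$ for a large constant $t$. The expected number of receivers that draw themselves is at most $2t$. We can therefore fix a successful choice with at most $8t$ such receivers, and we let those output $0$.

At most $\delta M_1/4$ senders are drawn more than $8tR/\delta$ times. Replace their values by $0$. The estimates become local, and the replacement changes each $m_i(x)$ by at most $\delta/2$. ∎

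### Proof of Lemma 2

**The group.** Write $L=2^k$ with $k=8r$, and let
$$G=\{g\in SL_3(\mathbb Z/2^{r+1}):g\equiv \mathrm{Id}\bmod2\}.$$
For $1\le j\le r$, the map $g\mapsto(g-\mathrm{Id})/2^j\bmod2$ is a homomorphism from the subgroup $\{g\equiv \mathrm{Id}\bmod2^j\}$ onto the $2^8$ trace-zero matrices. So $|G|=L$. Setting the eight free entries to zero one at a time, for each $j$, gives a chain
$$1=G_0<G_1<\dots<G_k=G$$
of subgroups of index two. Membership in each is decidable in space $O(k)$.

The group $G$ is a quotient of the level-two congruence subgroup of $SL_3(\mathbb Z)$, which has property (T). Its finite quotients therefore have a uniform spectral gap with respect to a fixed generating set (Lubotzky, 1994). Adding the identity and taking a power, we obtain a fixed symmetric list of generators $\gamma_1,\dots,\gamma_\Delta$, with $\Delta$ as large a constant as we wish, whose nontrivial normalized eigenvalues on $G$ have absolute value at most $10^{-3}$. In particular, the diameter is $O(k)$.

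**A code with translation symmetry.** We use the expander codes of Sipser and Spielman (1996) with the decoder of Zémor (2001). Choose binary matrices $P,P'$ with $\lfloor\Delta/3\rfloor$ rows and $\Delta$ columns, whose rows are jointly independent and whose kernels have minimum distance at least $\Delta/20$. Random matrices have these properties for large $\Delta$. Consider the words $x=(x_1,\dots,x_\Delta)$, with $x_j:G\to\mathbb F_2$, that satisfy
$$\sum_jP_{ij}x_j(h)=0,\qquad\sum_jP'_{ij}x_j(h\gamma_j^{-1})=0\qquad\text{for all }i,h.\tag{4}$$

The coefficients of this system lie in the algebra of right translations, a copy of $\mathbb F_2[G]$. Its augmentation ideal is nilpotent because $G$ is a 2-group. Modulo that ideal, the system is the stacked matrix of $P$ and $P'$, which has full row rank. Hence some maximal square submatrix is invertible over the algebra.

Set one of the remaining blocks equal to a message $\psi:G\to\mathbb F_2$, set the other remaining blocks to zero, and solve Eq. (4). This defines a linear encoding $E$ that contains $\psi$ as a block. It commutes with the left translations $(\mathsf T_g\psi)(h)=\psi(gh)$.

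Regard $x_j(h)$ as lying on an edge from a left vertex $h$ to a right vertex $h\gamma_j$. Decode to a nearest local codeword at all left vertices, and then at all right vertices. Suppose there are initially $e\le\Delta L/3200$ errors. The set $U$ of wrongly decoded left vertices has $|U|\le40e/\Delta\le L/80$. Each vertex in the set $U'$ of wrongly decoded right vertices has at least $\Delta/40$ edges to $U$. The expander mixing lemma gives
$$|U'|/40\le|U||U'|/L+10^{-3}\sqrt{|U||U'|}.$$
So $|U'|\le0.0064|U|$, and at most $\Delta|U'|\le e/2$ errors remain. This local map thus halves the number of errors. Since it fixes codewords, the minimum distance exceeds $\Delta L/3200$.

**Instructions.** A word of $\mathcal W$ consists of a constant number of fields of three kinds.

- A *bit field* repeats one bit $L$ times. Such fields hold the state of a finite controller.
- An *index field* holds $x=\mathrm{Had}(a)$ with $a\in\mathbb F_2^k$. Cyclically shifting $a$ permutes the positions. Flipping $a_1$ adds a fixed word. The map $z\mapsto x(z)+x(z+(1,0,\dots,0))$ writes $a_1$ into a bit field. A request loads $\mathrm{Had}(a,0,\dots,0)$.
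- A *memory field* holds $E(\psi)$. It can be cleared, set to the encoded indicator of the identity, added to another memory field, or translated by a generator. If $\psi$ is constant, its message block can be copied into a bit field.

Each position reads its own copy of the controller state and executes the indicated instruction. This defines a local map on arbitrary words, whose restriction to codewords is $F$.

Index fields act as circular tapes, with further index fields holding end markers. So the controller can perform any fixed computation in space $O(k)$. In particular, it can find a word of length $O(k)$ for any $g\in G$ by exhaustive search, and then apply $\mathsf T_g$ to a memory field. This takes $L^{O(1)}$ iterations.

**A stack of $L$ bits.** Let $\sigma_i$ be the first element of $G_i\setminus G_{i-1}$. Every group element is uniquely $g_z=\sigma_1^{z_1}\cdots\sigma_k^{z_k}$ with $z\in\mathbb F_2^k$. Functions on $G$ are thus multilinear polynomials in $z$. Order the monomials $z^e$ by reading $e$ as a binary integer with $e_1$ most significant. Represent the stack $(b_0,\dots,b_e)$ by
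$$\psi=\sum_{e'\le e}b_{e'}z^{e'},$$
and keep its height in index fields.

Right multiplication by $h$ permutes the right cosets of each $G_i$, and the coset $G_ig_z$ is labeled by $(z_{i+1},\dots,z_k)$. So right multiplication acts by
$$z_i\mapsto z_i+\phi_i(z_{i+1},\dots,z_k)$$
for some functions $\phi_i$. It sends $z^e$ to $z^e$ plus smaller monomials. Indeed, if $i$ is the first factor from which a term of the expansion takes $\phi_i$, that term agrees with $z^e$ before position $i$ and lacks $z_i$.

Every right translate of $\psi$ therefore has coefficient $b_e$ at $z^e$. Writing $z\subseteq e$ for inclusion of supports, Möbius inversion gives
$$\sum_{z\subseteq e}\psi(g_zh)=b_e\qquad\text{for every }h\in G.$$
Thus $\sum_{z\subseteq e}\mathsf T_{g_z}\psi$ is the constant function $b_e$. The controller accumulates this sum in scratch memory fields and so reads the top bit. To push or erase a one, it adds $z^e$, which is the sum of the indicators of the $g_z$ with $z\supseteq e$. Each of these is a translate of the indicator of the identity.

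Two stacks simulate $\mathcal N$, and $w_{\rm init}$ contains $n$. This proves (a). On halting, the controller leaves $y$ on one stack, clears everything else, and idles. Repeated decoding followed by Möbius inversion recovers $y$, which proves (b).

**Correction.** Choose $\rho$ with $\rho M\le L/3200$. For memory fields, iterate the halving map a constant number of times. For bit fields, estimate the mean by Lemma 1 and round. For position $z$ of an index field, estimate the mean of the bit $x(z')+x(z+z')$ over $z'$ and round. That mean is within $1/8$ of the correct bit. The same rule computes the requested field from $\xi\in B_a$.

These maps leave an arbitrarily small constant fraction of errors. They define $\tilde D$, and composing them with the local instruction map defines $\tilde F$. Composition multiplies the number of errors by at most a constant, which proves (c). ∎

### Proof of Lemma 3

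A word outside $\bigcup_aB_a$ violates at least a $1/16$ fraction of the equations $\xi(j)+\xi(j')=\xi(j+j')$ (Bellare et al., 1996). Draw $512\ell$ equations at random. By Hoeffding's inequality, with probability at least $1-2^\ell e^{-\ell}$ every such word violates at least $16\ell$ of them.

Delete the equations containing a node that occurs in more than $d_0$ equations. For a large constant $d_0$, the expected number deleted is at most $\ell$. We can therefore fix a bounded-degree system whose number of violations $H(\xi)$ is at least $\ell$ outside the balls. Put $\nu_0\propto e^{-20H}$. Its mass outside the balls is at most $2^\ell e^{-20\ell}\le2^{-27\ell}$.

Call node $i$ *good* if $\nu_0(\xi(i)=1\mid B_0)\le1/5$. At most $5\ell/16$ nodes are not good. For each $j\in\mathbb F_2^{k_0}$ in turn, choose $i_j$ such that $i_j$ and $i_j+j$ are good and have each been used fewer than $16$ times. At most $2(5\ell/16+\ell/8)<\ell$ choices are excluded, so this is possible. Define
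$$\phi_j(\xi)=(-1)^{\xi(i_j)+\xi(i_j+j)},\qquad r_j=\mathbb E_{\nu_0}[\phi_j\mid B_0]\ge1/5.$$

Adding $\mathrm{Had}(a)$ preserves $\nu_0$, maps $B_0$ onto $B_a$, and multiplies $\phi_j$ by $(-1)^{\langle a,j\rangle}$. So all balls have equal mass under $\nu_0$, and Hoeffding's lemma gives
$$\ln\mathbb E_{\nu_0}\big[e^{\sum_jh_j\phi_j}\mid B_a\big]=(Wh)_a+R_a(h),\qquad|R_a(h)|\le\tfrac12\|h\|_1^2,$$
where $W_{aj}=(-1)^{\langle a,j\rangle}r_j$. Fourier inversion gives $\|W^{-1}\|_{\infty\to\infty}\le5$.

Put $\tau=2^{-4s}$ and $\zeta_a=\ln(1+2^{-5s}I_a)\in[0,\tau]$. Since $50\ell^2\tau\le1$, the continuous map $h\mapsto W^{-1}(\zeta-R(h))$ sends the cube $\|h\|_\infty\le10\tau$ into itself. By Brouwer's theorem it has a fixed point $h$, and we take $h=0$ when $I=0$.

Set $\nu_I\propto\nu_0e^{\sum_jh_j\phi_j}$. The fixed-point equation gives the ratios in Eq. (2). Moreover $|\ln(\nu_I/\nu_0)|\le20\ell\tau\le2^{-3s}$, which gives the other two bounds. Degrees and interactions are bounded by absolute constants, so the full conditionals are bounded below. ∎

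### Proof of Lemma 4

**Tracking.** We use the usual fluid approximation (Kurtz, 1970). In every configuration, the drift of $m_j$ is $V_j(m)+O(\delta)$ by Lemma 1. Its martingale part has jumps of size $1/M$ at rate at most $M$. Over a fixed time it therefore exceeds any fixed level with probability $e^{-\Omega(M)}$.

Grönwall's inequality now gives the following, for small $\delta$ and with probability at least $1-e^{-cM}$. From every starting time in a given unit interval, $(u,v)$ stays for time $T$ within $10^{-4}$ of the solution of Eq. (3) with the same starting point and the same trigger path. The admissible $c$ depends only on $\kappa$. Put $T_2=e^{cM/2}$. Except with probability $O(e^{-cM/2})$, this tracking holds throughout $[-T_2,0]$.

**Reaching the circle.** For exact solutions, $R=|u|$ obeys $\dot R=\kappa R(1-R)/20$ whatever the trigger does. Under tracking, once $|u|$ is within $10^{-3}$ of $1$, it stays within $2\cdot10^{-3}$ of $1$.

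Let $\eta_1>0$ bound the control's CPT entries from below, and let $r>0$ be small. If $|u|<r$, changing $\lceil rM/4\rceil$ zeros of block 1 to ones gives $|u|\ge r$. The probability that exactly these firings, and no others in blocks 1 and 2, occur in time $r$ is at least
$$e^{-2rM}(r\eta_1)^{\lceil rM/4\rceil}.$$
We fix $r$ so that this exceeds $e^{-cM/20}$. From $|u|\ge r$, the fluid approximation over a longer constant time brings $|u|$ within $10^{-3}$ of $1$ with probability at least $1/2$, if $\delta$ is small enough. Repeated attempts therefore succeed by time $-T_2/2$, except with doubly exponentially small probability.

**Pulses.** From then on, lift $\arg u$ to a real angle $\varphi$. A *pulse* is an interval of length $80/\kappa$ that begins when $\varphi$ first reaches a new level $1.2+2\pi j$. During a pulse, the exact solution turns at speed $\kappa/20$ until it reaches $5+2\pi j$.

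An exact solution starting above $4.95+2\pi j$ stays above that level, and is at least $5+2\pi j$ after time $T$. By tracking, $\varphi$ never returns below $4.9+2\pi j$ after the pulse. So after the first pulse, $\arg u\in[1.2,4.8]$ occurs only during pulses.

If $m_0\le2/3$, an exact solution starting below $2\pi j-0.4$ stays below that level, and is at most $2\pi j-0.5$ after time $T$. Hence at most one pulse begins in any interval on which $m_0\le2/3$.

If $m_0=1$ for time $T$, then $\varphi$ advances by more than $2\pi$, and a pulse begins. From any state, such a period starts within unit time with probability at least $e^{-TK}\ge e^{-cM/20}$. So a pulse begins in $[-T_2/2,-T_2/4]$, again with doubly exponentially small failure probability.

**The last pulse is old.** Let $T_1=\lfloor e^{K/80}\rfloor$. By stationarity and Hoeffding's inequality, $m_0$ exceeds $2/3$ somewhere in $[-T_1^2,0]$ with probability at most $(1+KT_1^2)e^{-K/18}$.

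Split this interval into $T_1$ pieces of length $T_1$. Outside the exceptional events, $\arg u$ visits $[1.2,4.8]$ in at most three pieces. By stationarity, all pieces have the same probability of a visit. So the last piece has one with probability at most $3/T_1$ plus the exceptional probabilities. In total, with probability at least $1-e^{-K/100}$, tracking holds and the last pulse begins in $[-T_2/2,-T_1]$.

Let $t_*$ be $34/\kappa$ after it begins. At that time the exact solution has angle $2.9+O(1/M)$, which gives (a). It has had $b=1$ for time about $18/\kappa$, and keeps $b=1$ for about $22/\kappa$ more. Meanwhile $|v-1|$ decays at rate $\kappa$, which gives (b).

The passage from $b=1$ to $b=0$ lasts $0.02/\kappa$, so it leaves $|v-1|\le0.03$. From then until time $0$, the exact solutions have $b=0$. Their $v$ turns at speed $\kappa$ while its radius is attracted to $1$. Cutting at the first times when the lifted angle of the actual $v$ reaches $\pi,2\pi,\dots$ gives (c). ∎

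### Proof of Theorem 2

**Step 1: The program.** Cut $\alpha$ into at most $s$ blocks of $s$ bits, and use them as integers $I_a$ with $a\ne0$ in Lemma 3. Let $\bar\nu(a)\propto\nu_I(B_a)$. By Doeblin's bound, there is a constant $C_1$ such that, from any state, the source is within $2^{-20s}$ of $\nu_I$ after time $2^{C_1s}$.

The machine $\mathcal N$ simulates the sampler, and idles for $2^{C_1s}$ steps before every request. For a coin flip it uses the first coordinate of one answer. Each time it needs a bit of $I_a$, it makes $2^{13s}$ requests, counts the answers equal to $a$ and to $0$, and recovers $I_a$ from their ratio by rounding. It outputs $0^n$ if a ratio is undefined or the simulation exceeds the sampler's limits.

Suppose the answers are independent with law $\bar\nu$. Each frequency is then accurate to $2^{-6s}$, except with probability $2\exp(-2^{s+1})$. Since $\bar\nu(0)\ge1/(2\ell)$, the ratio has error $O(\ell2^{-6s})<2^{-5s-1}$, so the rounding is correct. Each coin has bias at most $2^{-4s}$. The output law is therefore within $2^{-2s}$ of $q_\alpha$.

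The machine uses $O(s)$ cells and at most $2^{15s}$ requests. Whenever $L=O(s)$ and $n$ is large, it finishes within $2^{C_2s}$ iterations of $F$, where $C_2$ does not depend on $L/s$.

**Step 2: The constants.** Lemma 2 fixes $\rho$ and $C_0$. Choose $\kappa\le1/100$ with $4e^{1-1/\kappa}\le\rho/8$.

Call a data node *unreliable* in a configuration if $\hat u$ or $\hat v$ is off by more than $0.01$, or if one of its $\tilde D$ or $\tilde F$ bits is wrong although the corresponding hypothesis of Lemma 2(c) holds. If $\delta$ is small in terms of $\eta$, every configuration has at most $\eta M$ unreliable nodes. Call a firing *faulty* if its node is unreliable or its selected bit is complemented. Faulty firings occur at rate at most $5\eta M$.

Call time $t$ *regular* if, during $[t-1/\kappa,t]$, at most $\rho M/4$ data nodes fail to fire and at most $\rho M/4$ firings are faulty. Suppose $5\eta(1+1/\kappa)\le\rho/8$. By binomial and Poisson tail bounds, all times in a given unit interval are regular with probability at least $1-e^{-cM}$, where $c$ depends only on $\rho$ and $\kappa$. The data never influence the source or the control, so this also holds conditionally on their paths.

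Decrease $c$ so that Lemma 4 applies. Next choose $L=\Theta(s)$ large enough for Lemma 2(a) and for
$$e^{K/100}\ge2^{(C_1+C_2+3)s}.\tag{5}$$
Now $M=O(s)$. We can thus choose a constant $\eta$ that is below all CPT entries of the source and control, meets the condition above, and satisfies
$$4\eta+5\eta\ln\frac1\eta\le\frac{\sqrt\eta}2,\qquad\frac13e^{-4\sqrt\eta M}\eta^{3\sqrt\eta M/2}\ge2^{-s/4}\tag{6}$$
for large $n$. Choose $\delta$ last. The network has $O(n)$ nodes and bounded degrees.

**Step 3: The registers follow the program.** Run the network in stationarity. Except with probability $O(2^{-3s})$, the conclusion of Lemma 4 holds and all times in $[-e^{cM/2},0]$ are regular.

We use the following observation. Suppose that for time $1/\kappa$ every non-faulty firing in $A^1,A^2$ writes the corresponding bit of a codeword $w$. Then both registers are within $\rho M/2$ of $w$. They remain so as long as every non-faulty firing either writes a bit of $w$ or holds. Indeed, a wrong node has either not fired in the last $1/\kappa$ time units or last fired faultily. By induction over firings, a non-faulty hold also writes a bit of $w$. The same applies to $B^1,B^2$.

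By Lemma 4(a) and (b), all four registers are close to $w_{\rm init}$ when the first half-turn begins. In an upper half-turn, the $A$ registers keep their word $w$ and the $B$ registers acquire $F(w,a)$. If $w$ makes a request, this requires the source to stay in $B_a$ during the half-turn. In the next half-turn, the $B$ registers keep their word and the $A$ registers acquire it. So each full turn performs one iteration.

Condition on the control path, which is independent of the source. The time of each request is determined by the earlier answers, and follows the previous request by at least $2^{C_1s}$. The source is thus within $2^{-20s}$ of $\nu_I$ at the start of each request, conditionally on the earlier ones. In stationarity it visits the complement of the balls during a half-turn with probability at most $(1+4\ell/\kappa)2^{-25s}$, and one firing cannot move it between balls. Hence the answers can be coupled with independent samples of $\bar\nu$, with total failure probability $O(2^{-4s})$.

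Put $T_0=2^s$. By Eq. (5), the program halts at least $2^{C_1s}$ time units before $-T_0$. Let $y$ be its output. Given the control path, the pair consisting of $y$ and the source path on $[-T_0,0]$ is within $O(2^{-2s})$ of an independent pair, made of a sample of $q_\alpha$ and a stationary source path. By Eq. (2), replacing that path by a stationary path for $\nu_0$ costs a further $O((1+\ell T_0)2^{-3s})$.

**Step 4: The noise forgets the advice.** For each $y$, define a reference process on $[-T_0,0]$. Its control is stationary, its source is independently stationary for $\nu_0$, and its four registers start exactly at $w_y$. Let $\mu'_y$ be its law at time $0$. This law does not depend on $\alpha$.

By Step 3, we can couple the network to the reference process with $y\sim q_\alpha$ so that, except with probability $O(s2^{-2s})$, the following hold. They have the same $y$, the same control path and the same source path. No non-faulty reset occurs. All registers start within $\rho M/2$ of $w_y$.

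It remains to couple the registers, given the two paths. Since $w_y$ is a fixed point, every non-faulty firing writes a bit of $w_y$ while all registers are within $\rho M$ of it. Divide time into rounds of length $\ln(1/\eta)+\sqrt\eta$.

Consider a round that starts with all registers within $\rho M/2$ of $w_y$. They stay within $\rho M$ with probability $1-O(e^{-cM})$. In the first $\ln(1/\eta)$ time units, the expected number of unfired nodes plus faulty firings is at most $\sqrt\eta M/2$, by Eq. (6). So with probability at least $1/3$, at most $\sqrt\eta M$ nodes are then wrong. In the remaining time, exactly these nodes fire, once each and to the correct value, with probability at least
$$e^{-4\sqrt\eta M}(\sqrt\eta\cdot\eta)^{\sqrt\eta M}.$$
By Eq. (6), the round ends with all registers exactly equal to $w_y$ with probability at least $2^{-s/4}$.

Run the two sets of registers independently until they agree at the end of a round, and together afterwards. Except with probability $O(T_0e^{-cM})$, all registers begin every round within $\rho M/2$ of $w_y$. Each such round produces agreement with probability at least $2^{-s/2}$, and there are $\Omega(2^s)$ rounds. Therefore
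$$TV\Big(\pi_\alpha,\sum_yq_\alpha(y)\mu'_y\Big)=O(s2^{-2s}).$$

Let $f$ apply the decoder of Lemma 2(b) to $A^1$. Lemma 4 and regularity give $\mu'_y(f\ne y)=O(2^{-3s})$, uniformly in $y$. Setting $\mu_y=\mu'_y(\,\cdot\mid f=y)$ proves Eq. (1) for large $n$. ∎

### Proof of Theorem 3

**Upper bounds.** For a finite class $\mathcal Q$, the minimum-distance estimator from $N$ samples has expected total variation error at most
$$3\min_{q\in\mathcal Q}TV(p^*,q)+O\big(\sqrt{\log|\mathcal Q|/N}\big)$$
(Devroye and Lugosi, 2001). Theorem 1 supplies a class of size at most $2^{\lambda n^2}$ for which the minimum is at most $2^{-n}$. This proves the learning bound. To test, learn both distributions to accuracy $\varepsilon/5$, each with probability $5/6$, and compare the estimates.

**Lower bounds.** Consider the following sampler with output length $n'$. Let $m$ be the largest power of two not exceeding $n'^2$. The advice contains $a\in\{\pm1\}^m$ and an $n'$-bit number $\beta\in[0,1)$. The sampler draws $i,j$ independently and uniformly from $\{1,\dots,m\}$, and then a sign $b$ with mean $\beta a_ia_j$. It outputs $(i,j,b)$, padded with zeros.

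Let $q_0$ be its law for $\beta=0$. Fix $\beta\in[5\varepsilon,6\varepsilon]$ and write $q_a$ for the resulting laws, so that $TV(q_a,q_0)=\beta/2$.

Apply Theorem 2 with $n'=\lfloor n/C\rfloor$, and add isolated fair nodes to reach exactly $n$ nodes. Choose $c$ so that $\varepsilon\ge2^{-n'/4}$. Since the embedding is isometric, the resulting distributions satisfy $TV(\pi_a,\pi_0)>2\varepsilon$. A learner or a tester would therefore distinguish $\pi_0$ from every $\pi_a$.

For independent uniform $a,a'$, we have
$$1+\chi^2\big(\mathbb E_aq_a^{\otimes N}\,\big\|\,q_0^{\otimes N}\big)=\mathbb E\Big(1+\beta^2\frac{\langle a,a'\rangle^2}{m^2}\Big)^N\le\mathbb E\,e^{N\beta^2\langle a,a'\rangle^2/m^2}\le\Big(1-\frac{2N\beta^2}m\Big)^{-1/2}.$$
The last step holds because the even moments of $\langle a,a'\rangle/\sqrt m$ are at most the Gaussian ones. For $N\le m/(20\beta^2)$, the total variation distance between the two laws is thus below $0.12$.

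Passing each sample through $\mu$ does not increase this distance. By Eq. (1),
$$TV\big(\mathbb E_a\pi_a^{\otimes N},\pi_0^{\otimes N}\big)\le0.12+2N2^{-n'}<1/3.$$
No procedure can then succeed with probability $2/3$ in both cases. Hence $N=\Omega(m/\beta^2)=\Omega(n^2/\varepsilon^2)$. ∎

### Proof of Theorem 4

**Removing the real parameters.** We use the conditioning argument of Csiszár (1984). Let $p$ be a factor model of size $S$. Discard hidden variables that are constant or occur in no table. Draw $N=(S+n)^4$ independent full configurations $Z^1,\dots,Z^N$, and let $\tau$ record how often each table entry is used.

Given $\tau$, the sample is uniform among all sequences with these counts. So the conditional law $p_\tau$ of $Z^1$ does not depend on the values in the tables. By independence of the $Z^j$,
$$\mathbb E_\tau KL(p_\tau\|p)=I(Z^1;\tau)\le\frac{H(\tau)}N\le\frac{S\ln(N+1)}N.$$
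By Pinsker's inequality, some $p_\tau$ is within $1/n$ of $p$. It is determined by the alphabets, the scopes of the tables and $\tau$. Models of size at most $S$ therefore give only $(S+n)^{O(S)}$ such laws. Each is a marginal of the uniform distribution on the satisfying assignments of a circuit of size polynomial in $S+n$.

**Part (a).** Take $n'=\lfloor n/C\rfloor$ and a power of two $m\in(n'/4,n'/2]$. Let the advice be a word $a\in\mathbb F_{2^m}^m$, and let the sampler output $(i,a_i)$ for uniform $i$. Let $a$ range over the evaluations, at $m$ fixed points, of polynomials of degree below $m/10$. This gives at least $2^{m^2/10}$ laws at pairwise distance at least $0.9$.

By Theorem 2, $\mathcal D_n$ contains $2^{\Omega(n^2)}$ distributions at pairwise distance at least $0.8$. No $p_\tau$ has its marginal within $1/3+1/n$ of two of them. If all had approximations of size at most $S$, we would have $S\log(S+n)=\Omega(n^2)$. This proves (a).

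**Part (b).** Fix a PSPACE-complete language and an input length $t$. Let $\mathbb F$ be the smallest field of characteristic two with at least $t+2$ elements. The multilinear extension $g:\mathbb F^t\to\mathbb F$ of the language's indicator is computable in polynomial space. After padding to a suitable polynomial length $n'\ge100(t+1)$, a linear-space sampler produces $(x,g(x))$ for uniform $x$.

Apply Theorem 2, with $n=\lceil Cn'\rceil\ge n'$ nodes. Then apply the hypothesis, the reduction above, and the decoder $f$. We obtain a law $Q(x,b)$ within $3/n$ of the law of $(x,g(x))$. Its probabilities are proportional to the numbers of satisfying assignments of polynomial-size circuits.

By Markov's inequality, for all but a $24/n$ fraction of $x$,
$$Q(x,g(x))\ge\tfrac34|\mathbb F|^{-t},\qquad Q(x,b)\le\tfrac14|\mathbb F|^{-t}\quad(b\ne g(x)).$$
Satisfying assignments can be counted to within any fixed factor above one in randomized polynomial time with an NP oracle (Stockmeyer, 1983). This finds $g(x)$ for all such $x$.

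To evaluate $g$ at an arbitrary point, evaluate it at $t+1$ nonzero parameter values on a random line through that point, and interpolate (Beaver and Feigenbaum, 1990). An exceptional $x$ is met with probability at most $24(t+1)/n<1/4$. Amplifying and fixing the randomness gives $\mathsf{PSPACE}\subseteq\mathsf P^{\mathsf{NP}}/\mathrm{poly}$. The collapse follows from the relativized Karp–Lipton theorem. ∎

## References

- S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. *ICALP*, 2011.
- A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen and U. Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.
- D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory*, 1996.
- M. Braverman, J. Schneider and C. Rojas. Space-bounded Church–Turing thesis and computational tractability of closed systems. *Phys. Rev. Lett.*, 2015.
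- N. N. Chentsov. *Statistical Decision Rules and Optimal Inference*. AMS, 1982.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
- S. L. Dettmer and J. Berg. Inferring the parameters of a Markov process from snapshots of the steady state. *J. Stat. Mech.*, 2018.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.
- *Fault-tolerant quantum computation with a constant fraction of adversarial errors*. arXiv:2612.29299, 2026.
- P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 2001.
- D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *JMLR*, 2000.
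- P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *J. Comput. Syst. Sci.*, 1997.
- T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.*, 1970.
- A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.
- A. Romashchenko. Reliable computations based on locally decodable codes. *STACS*, 2006.
- H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoret. Comput. Sci.*, 1994.
- M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.
- D. A. Spielman. Highly fault-tolerant parallel computation. *FOCS*, 1996.
- L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.
- K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021; later version arXiv:2604.01117, 2026.
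- G. Zémor. On expander codes. *IEEE Trans. Inform. Theory*, 2001.
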